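# Bonds and the Size of Value-Function Representations for Conditionally Acyclic TCP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a generalized additive value function must be in order to agree with a TCP-net. Brafman and Domshlak showed that acyclic TCP-nets decompose over their TCP-families, whose tables can be exponentially larger than the net. We give: (1) A representation theorem for the wider class of conditionally acyclic nets. If such a net $N$ has bond number $b$, a parameter of its graph, then a value function with at most $|N|^{b+1}$ table entries suffices. Acyclic nets have $b\le 1$, so for them the size is at most quadratic. (2) Lower bounds showing that, for every fixed $b\ge1$, the exponent $b+1$ is optimal in the worst case, however the factors are chosen.

## 1 INTRODUCTION

A customer searching a large catalog can usually say which values of an attribute she likes, and which attributes matter most in which circumstances. She can rarely supply numbers. The system serving her, on the other hand, works best with numbers, since a value function lets it score and sort the items directly. It is therefore natural to collect qualitative statements and compile them into a value function. This is useful only if the result is not much larger than the statements themselves.

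Such compilations have been studied for CP-nets [1, 6], for logical preference statements [9], and for TCP-nets [2], which also express conditional relative importance. For TCP-nets, the strongest guarantee we know of is due to Brafman and Domshlak [3, Theorem 7] (see also [4]): every acyclic TCP-net has a generalized additive (GA) value function whose factors are its TCP-families. This guarantee has two limitations. A TCP-family collects the conditions of *all* the importance statements about a variable, so its table may be exponential in the size of the net. Moreover, acyclicity already fails for a user who ranks three attributes in different orders in two contexts. Brafman and Domshlak ask whether all consistent nets have compact GA value functions, and which properties of the graph are responsible for compactness.

The first contribution of this paper (Section 3) is a representation theorem with a weaker hypothesis and a stronger conclusion. It applies to all *conditionally acyclic* nets [2, 5]. Each factor consists of one variable, its parents, and the conditions of at most $b$ importance statements. Here $b$, the *bond number*, is the largest number of conditional importance arcs in a certain kind of minimal cut. The total size is at most $|N|^{b+1}$, and for fixed $b$ the function is computed in polynomial time. For acyclic nets the factors are subsets of the TCP-families and the size is at most $|N|^2$, with no assumption on degrees.

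The second contribution (Section 4) is a set of unconditional lower bounds. For every fixed $b\ge1$, the exponent $b+1$ cannot be reduced. For conditionally acyclic nets whose strong components come from a graph class closed under subgraphs and subdivisions, polynomial size is guaranteed exactly when the class has bounded bonds. Finally, adding one importance statement to an acyclic net can force exponential size while keeping the net conditionally acyclic. All proofs are in the appendix.

## 2 FORMAL BACKGROUND

We recall the source and the target of the compilation, mostly in the notation of [3].

### 2.1 TCP-NETS AND AN EXAMPLE

Let $\mathbf X$ be a set of $n$ variables with finite domains $\mathcal D(X)$, each of size at least two. An *outcome* is an assignment to all of $\mathbf X$. A TCP-net $N$ has three kinds of arcs.

1. Directed *cp-arcs* enter each variable $X$ from its parents $\mathbf U_X$. For each $\mathbf u\in\mathcal D(\mathbf U_X)$, the preference table of $X$ gives a strict partial order $\succ_{\mathbf u}$ on $\mathcal D(X)$.
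2. A directed *i-arc* from $X$ to $Y$ says that $X$ is more important than $Y$, written $X\rhd Y$.
3. An undirected *ci-arc* $\gamma=\{X,Y\}$ has a *selector set* $\mathbf S_\gamma\subseteq\mathbf X-\{X,Y\}$. For each assignment to $\mathbf S_\gamma$, its importance table specifies $X\rhd Y$, or $Y\rhd X$, or neither.

Arcs of the last two kinds are *importance arcs*, and at most one of them joins any two variables. The *CP-family* of $X$ is $\mathbf F_X=\{X\}\cup\mathbf U_X$. Its *TCP-family* is the union of $\mathbf F_X$ with the selector sets of all ci-arcs at $X$.

An *improving flip* from an outcome $o$ replaces the value of a variable $X$ by one that is better given the values of $\mathbf U_X$ in $o$. It may also change, arbitrarily, one variable $Y$ such that an importance arc specifies $X\rhd Y$ at $o$. The net is *consistent* if no nonempty sequence of improving flips returns to its start. In that case $N\models o'\succ o$ exactly when such a sequence leads from $o$ to $o'$.

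We view the *dependency graph* $N^\star$ [5] as a directed multigraph with two sorts of arcs.

- The *fixed arcs* are the cp-arcs, the i-arcs, and the *selector arcs*, which go from each member of $\mathbf S_\gamma$ to both ends of $\gamma$. They are *active* at every outcome.
- Each ci-arc $\{X,Y\}$ gives two *conditional arcs*, $X\to Y$ and $Y\to X$. The arc $X\to Y$ is *active* at $o$ if the importance table specifies $X\rhd Y$ at $o$.

Let $N^\star_o$ be the graph of arcs active at $o$. The net is *conditionally acyclic* if no $N^\star_o$ has a directed cycle. Such nets are consistent [2]. The net is *acyclic* if every directed cycle of $N^\star$ consists of the two conditional arcs of a single ci-arc.¹ Acyclic nets are conditionally acyclic.

For example, consider a traveler choosing a departure time $T$, an airline $A$ and a fare $F$. She always has $T\rhd A$. The fare is less important than both on a business trip, and more important than both on a vacation. This gives one i-arc and two ci-arcs, whose selector is the purpose of the trip. The cycle $T\to A\to F\to T$ shows that the net is not acyclic. It is conditionally acyclic, because $A\to F$ and $F\to T$ are never active together.

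¹ This is the condition of [3], applied to the dependency graph. Selector arcs have to be counted, since otherwise the condition does not even imply consistency. Let binary $X,Y$ prefer 1, let $X\rhd Y$ if $Z=1$ and $Y\rhd X$ if $Z=0$, and let $Z$ prefer $1-X$. On $XYZ$ we get $101\succ011\succ010\succ100\succ101$.

### 2.2 GA VALUE FUNCTIONS AND THEIR SIZE

A real function $v$ on outcomes is *consistent* with $N$ if it strictly increases along every improving flip. A *GA value function* is a sum $v=\sum_j v_j(\mathbf P_j)$, where the sets $\mathbf P_j\subseteq\mathbf X$ are its *factors*. If such a function is consistent with $N$, then $N$ is *GA-decomposable* over these factors. We measure both objects by counting table rows:
$$
\operatorname{size}(v)=\sum_j|\mathcal D(\mathbf P_j)|,\qquad
|N|=\sum_{X}|\mathcal D(\mathbf F_X)|+\sum_{\gamma}|\mathcal D(\mathbf S_\gamma)| .
$$

## 3 GA-DECOMPOSITION WITH FEW SELECTOR SETS

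We first state what our construction gives for acyclic nets, and then present it in general.

### 3.1 ACYCLIC TCP-NETS

Acyclic nets without ci-arcs decompose over their CP-families [3, Theorem 5]. Once ci-arcs are present, Brafman and Domshlak suggest that passing to TCP-families cannot be avoided. In fact, no factor needs more than one selector set.

**Theorem 1** *Every acyclic TCP-net $N$ is GA-decomposable over the sets $\mathbf F_X$ and $\mathbf F_X\cup\mathbf S_\gamma$, where $X$ is a variable and $\gamma$ is a ci-arc at $X$. Such a value function has size at most $|N|^2$ and can be computed in polynomial time.*

Each of these factors lies inside a TCP-family, so Theorem 1 implies the theorem of [3]. The difference between the two guarantees can be exponential. If a binary variable lies on $k$ ci-arcs, each with its own binary selector, its TCP-family has at least $2^{k+1}$ assignments, while $|N|$ may be $O(k)$. In addition, the polynomial-time compilation results of [3] assume extended families of bounded size, and Theorem 1 needs no such assumption.

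### 3.2 CONDITIONALLY ACYCLIC TCP-NETS

A *component* of $N$ is a strongly connected component of $N^\star$. The words *connected* and *adjacent* will always ignore the directions of arcs. A *bond* of a connected graph is a cut whose two sides are nonempty and connected. The size of the largest bond is a known graph parameter [7], and we need the following variant of it.

**Definition 1** A *one-way bond* of a component $C$ is an ordered partition $(K,C-K)$ into nonempty connected sets such that no fixed arc goes from $K$ to $C-K$. Its size is the number of ci-arcs between the two sets. The *bond number* $b(N)$ is the largest size of a one-way bond in any component, or 0 if there is none.

The bond number does not depend on the tables. The components of an acyclic net are trees of ci-arcs, so $b(N)\le1$. Our example has $b(N)=2$. More generally, $b(N)\le2$ if the undirected graph of every component is a cactus, and $b(N)\le r+1$ if each is a tree with at most $r$ extra edges.

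As in the compilation of acyclic CP-nets by Domshlak *et al.* [6], we give the variables geometrically growing weights along a topological order. The difficulty is that the order now varies with the outcome, and each term of the value function may inspect only a few selectors. We let a term inspect the ci-arcs of one small cut. From here on, fix an integer $b\ge b(N)$.

**Definition 2** Let $C$ be a component and $K\subsetneq C$. Write $\Gamma(K)$ for the set of arcs of $N^\star$ from $K$ to $C-K$. Write $\partial K$ for the set of variables of $C-K$ adjacent to $K$, with the convention $\partial\emptyset=C$. The set $K$ is a *pocket* if it is empty, or if it is connected and $\Gamma(K)$ consists of at most $b$ arcs, all conditional. A pair $(X,\Gamma)$ with $X\in C$ is *admissible* if some pocket $K$ of $C$ has $X\in\partial K$ and $\Gamma(K)=\Gamma$. Such a $K$ is a *witness* for the pair.

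Order the components so that arcs between them point forward, and let $a(C)$ be the number of variables in the components after $C$. The *level* of an admissible pair with $X\in C$ is
$$
\ell(X,\Gamma)=a(C)+\max\{|K| : K\text{ is a witness for }(X,\Gamma)\}.
$$
Let $\chi_\Gamma(o)$ be 1 if no arc of $\Gamma$ is active at $o$, and 0 otherwise. It depends only on the union $\mathbf S_\Gamma$ of the selector sets of the arcs in $\Gamma$. Since $(X,\emptyset)$ is always admissible, we can define the *rank*
$$
\rho_o(X)=\max\{\ell(X,\Gamma) : (X,\Gamma)\text{ is admissible and }\chi_\Gamma(o)=1\}.
$$
The next lemma says that these ranks sort every $N^\star_o$. It also says that each selector outranks the pairs that currently rely on it.

**Lemma 2** *Let $N$ be conditionally acyclic, and let $o$ be an outcome.*

*(a) If $X\to Y$ is active at $o$, then $\rho_o(X)>\rho_o(Y)$.*

*(b) If $(W,\Gamma)$ is admissible, $\chi_\Gamma(o)=1$ and $Z\in\mathbf S_\Gamma$, then $\rho_o(Z)>\ell(W,\Gamma)$.*

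Extend each order $\succ_{\mathbf u}$ to a total order. Let $g_X(o)\in\{0,\dots,|\mathcal D(X)|-1\}$ be the position of the value of $X$ in the order selected by $o$, counted from the worst value. Let $d$ be the largest domain size, let $\tau$ be the number of admissible pairs, and put $M=\tau d$. Our value function is
$$
v(o)=\sum_{(X,\Gamma)\text{ admissible}}M^{\ell(X,\Gamma)}\,\chi_\Gamma(o)\,g_X(o). \tag{1}
$$

**Theorem 3** *Let $N$ be a conditionally acyclic TCP-net with $b(N)\le b$. Then the function (1) is consistent with $N$. Hence $N$ is GA-decomposable over factors of the form*
$$
\mathbf F_X\cup\mathbf S_{\gamma_1}\cup\dots\cup\mathbf S_{\gamma_j},\qquad 0\le j\le b,
$$
*with total size at most $|N|^{b+1}$. Given $N$ and $b$, the tables can be computed in time $|N|^{O(b+1)}$.*

It is known that conditionally acyclic preference statements can be extended to an order described by a lexicographic tree [13, 8], but the trees produced can be exponentially large. For fixed $b$, Theorem 3 gives a representation of polynomial size.

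When all cycles are made of importance arcs, the hypothesis of conditional acyclicity amounts to little more than consistency.

**Corollary 4** *Suppose that no cp-arc or selector arc has both ends in one component, and that every row of every preference table orders at least one pair of values. If $N$ is consistent and $b(N)\le b$, then the conclusions of Theorem 3 hold.*

## 4 LIMITS OF GA-DECOMPOSITION

We now ask whether a different choice of factors could do better. The bounds below apply to all GA value functions consistent with the net.

### 4.1 THE EXPONENT

Our hard nets use Tseitin's parity contradiction [12] on a complete bipartite graph. Fix $b\ge1$ and an odd number $\sigma$. For each pair $1\le i\le j\le b$, take a $\sigma\times\sigma$ matrix of binary variables, called *entries*. Put its rows in *group* $i$ and its columns in *group* $j$. Rows and columns are both called *lines*, so each group has $(b+1)\sigma$ lines.

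Under an assignment $z$ to the entries, a line is even or odd according to its sum. A group is *even* if all its lines are even, and *odd* if all are odd. Then:
$$
\text{no assignment has both an even group and an odd group.} \tag{2}
$$
Indeed, since $\sigma$ is odd, the matrix shared by the two groups would have both an even and an odd total. Although the two situations exclude each other, separating them in the following sense requires high degree.

**Lemma 5** *For every $b\ge1$ and all sufficiently large odd $\sigma$, there are no real polynomials $f_1,f_2,f_3$ in the entries, of degree less than $b\sigma-b^2/2$, such that for all binary assignments:*

*(i) each $f_k$ is positive if some group is even, and negative if some group is odd;*

*(ii) $f_3-f_1$, $f_3-f_2$ and $f_3-f_1-f_2$ are nonnegative.*

We join two variables by $b$ paths of ci-arcs, one path for each group. Any consistent value function then yields three polynomials satisfying (i) and (ii), and this leads to the following bound.

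**Theorem 6** *For every $b\ge1$ there are a constant $c_b>0$ and arbitrarily large conditionally acyclic nets $N$ with $b(N)=b$ such that every GA value function consistent with $N$ has size at least*
$$
c_b\,|N|^{b+1}/(\log|N|)^{b}.
$$
*These nets have complete tables and domains of size at most three. For $b=1$ they are acyclic.*

Thus the worst-case size bounds of Theorems 1 and 3 are tight up to polylogarithmic factors.

### 4.2 CLASSES OF GRAPHS

For a class $\mathcal G$ of finite simple graphs, a *$\mathcal G$-net* is a conditionally acyclic net in which the underlying simple graph of each component belongs to $\mathcal G$. Under two closure assumptions, we can say exactly which property of the graphs guarantees compactness.

**Theorem 7** *Let $\mathcal G$ be closed under taking subgraphs and subdividing edges. The following are equivalent.*

*(a) For some polynomial $p$, every $\mathcal G$-net $N$ has a consistent GA value function of size at most $p(|N|)$.*

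*(b) The bonds of the connected graphs in $\mathcal G$ have bounded size.*

For instance, cacti have this property. Series-parallel graphs and planar graphs of maximum degree three do not.

The nets behind Theorems 6 and 7 have large selector sets. Our last result shows that small families alone do not ensure compactness either. Its proof uses the classical two-track switching circuit for parity [11].

**Theorem 8** *For every $m\ge1$ there is a conditionally acyclic net on $13m+4$ binary variables for which every consistent GA value function has size at least $2^m$. The net has no cp-arcs, its TCP-families have at most two members, and deleting one i-arc makes it acyclic.*

So the question in [3] about all consistent nets has a negative answer even among conditionally acyclic ones. Brafman and Domshlak [4] showed that a compact structure can be lost when explicit comparisons of outcomes are added to a net. Here it is lost through one statement in the language of the net itself.

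## 5 CONCLUSION

Conditionally acyclic TCP-nets with bond number $b$ have GA value functions of size at most $|N|^{b+1}$, and for each fixed $b\ge1$ this exponent is optimal in the worst case. In particular, acyclic nets can always be compiled in polynomial time into quadratically many table entries.

Several questions remain. An individual net may need far less than its bond number suggests, so what replaces Theorem 7 for classes that are not closed under subdivision? Can the logarithmic gap in Theorem 6 be closed? Finally, we have treated only the initial compilation. It would be useful to know how well the smaller factors accommodate the user feedback collected by the methodology of [3].

## APPENDIX A: PROOFS FOR SECTION 3

### Proof of Lemma 2

(a) Ranks in a component $C$ lie between $a(C)$ and $a(C)+|C|-1$. This proves the claim when $X$ and $Y$ are in different components. Suppose both are in $C$. Choose a pocket $K$ such that $Y\in\partial K$, no arc of $\Gamma(K)$ is active at $o$, and $\rho_o(Y)=a(C)+|K|$.

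Let $R$ be the set of variables of $C$ from which $X$ can be reached in $N^\star_o$, including $X$ itself. A directed path between members of $C$ stays in $C$, so $R$ is connected. We have $Y\notin R$, since $N^\star_o$ has no directed cycle. We also have $K\cap R=\emptyset$, since an active path from $K$ through $X$ to $Y\notin K$ would use an arc of $\Gamma(K)$.

Thus $K\cup\{Y\}$ is a connected subset of $C-R$. Let $K'$ be the maximal connected subset of $C-R$ containing it. Since $C$ is connected, each of the other maximal connected subsets of $C-R$ is adjacent to $R$. Hence $C-K'$ is connected.

Every arc of $\Gamma(K')$ starts outside $R$ and, by the maximality of $K'$, ends in $R$. It is therefore inactive at $o$, and in particular it is not fixed. So $(K',C-K')$ is a one-way bond, and its size is $|\Gamma(K')|$. This is at most $b$, so $K'$ is a pocket. Finally, $X\in\partial K'$, because $X\in R$ is adjacent to $Y$. Therefore
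$$
\rho_o(X)\ge a(C)+|K'|>a(C)+|K|=\rho_o(Y).
$$

(b) Let $K$ be a largest witness for $(W,\Gamma)$. Take an arc of $\Gamma$ that has $Z$ as a selector, and let $V$ be its head. Then $V\in\partial K$, so $K$ is also a witness for $(V,\Gamma)$, and $\rho_o(V)\ge\ell(W,\Gamma)$. The selector arc $Z\to V$ is active, so (a) gives $\rho_o(Z)>\rho_o(V)$. ∎

### Proof of Theorem 3

*Consistency.* Consider an improving flip from $o$ to $o'$ that improves $X$, and put $r=\rho_o(X)$. All ranks below are taken at $o$. By Lemma 2(a), a variable other than $X$ that changes in the flip has rank less than $r$. Divide the terms $(W,\Gamma)$ of (1) into three kinds.

1. *Terms with $\chi_\Gamma(o)=0$.* They are zero at $o$ and nonnegative at $o'$, so they do not decrease.
2. *Terms with $\chi_\Gamma(o)=1$ and level at least $r$.* Here $\rho_o(W)\ge r$. By Lemma 2, the parents of $W$ and the members of $\mathbf S_\Gamma$ have rank greater than $r$, so they do not change. If $W\ne X$, then $W$ does not change either, and the term keeps its value. If $W=X$, the term increases by at least $M^r$. By the definition of $r$, there is a term of this kind with $W=X$.
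3. *Terms with $\chi_\Gamma(o)=1$ and level less than $r$.* Together they decrease by at most $\tau(d-1)M^{r-1}<M^r$.

Hence $v(o')>v(o)$.

*Size.* The term $(X,\Gamma)$ depends only on $\mathbf F_X\cup\mathbf S_\Gamma$. Merge the terms that have the same variable and the same underlying set of ci-arcs. The total size is then at most
$$
\Big(\sum_X|\mathcal D(\mathbf F_X)|\Big)\Big(1+\sum_\gamma|\mathcal D(\mathbf S_\gamma)|\Big)^b\le|N|^{b+1}.
$$

*Time.* There are $|N|^{O(b+1)}$ candidates $(X,\Gamma)$ in which $\Gamma$ is a set of at most $b$ conditional arcs in the component $C$ of $X$. It suffices to test each for admissibility and find its largest witness in polynomial time. If $\Gamma=\emptyset$, strong connectivity makes $\emptyset$ the only witness.

Otherwise, delete $\Gamma$ from the subgraph of $N^\star$ on $C$. Let $Q$ be the set of variables that now reach neither $X$ nor the head of any arc of $\Gamma$, where each variable reaches itself. A witness $K$ contains none of these targets, and no remaining arc leaves it. So $K\subseteq Q$. Also, $K$ is connected and contains all tails of $\Gamma$.

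Let $K^*$ be the maximal connected subset of $Q$ containing $K$. No remaining arc leaves $Q$, so none leaves $K^*$. Since $K^*$ contains every tail and no head of $\Gamma$, we get $\Gamma(K^*)=\Gamma$. Moreover, $X\in\partial K^*$. Consequently, the pair is admissible exactly when one maximal connected subset of $Q$ contains all the tails and is adjacent to $X$. That subset is then the largest witness, and graph search finds it.

All levels are less than $n$, so the table entries are integers with $O(n\log M)$ bits. The time bound follows. ∎

### Proof of Theorem 1

Every arc inside a component lies on a directed cycle. So in an acyclic net no fixed arc lies inside a component. There is also no undirected cycle of ci-arcs. Each component is therefore a tree of ci-arcs, and Theorem 3 applies with $b=1$.

A nonempty pocket $K$ is joined to the rest of its tree by exactly one ci-arc $\gamma$, and $\partial K$ consists of the end of $\gamma$ outside $K$. Hence each term of (1) has one of the stated factors. ∎

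### Proof of Corollary 4

We show that $N$ is conditionally acyclic. Suppose that $X_1\to\dots\to X_k\to X_1$ is a cycle of $N^\star_o$. It lies in one component, so it consists of importance arcs. The parents of its variables and the selectors of its arcs lie outside that component.

For each $j$, choose a better and a worse value of $X_j$ given the parent values in $o$. Let $o_j$ give $X_j$ its worse value, give the other variables of the cycle their better values, and agree with $o$ elsewhere. An improving flip leads from $o_j$ to $o_{j+1}$, with indices taken modulo $k$. This contradicts consistency. ∎

## APPENDIX B: PROOFS FOR SECTION 4

### Proof of Lemma 5

Fix $b$, and suppose that such triples exist for infinitely many odd $\sigma$.

*Step 1: symmetrization* (following Minsky and Papert [10]). A *side* is the set of all rows, or of all columns, of one matrix. The *profile* of an assignment $z$ lists the fraction of odd lines in each side. Write it as $h=(h_1,\dots,h_b)$, where the block $h_i\in[0,1]^{b+1}$ corresponds to the sides of group $i$.

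The map from a matrix to its line parities is linear over $\mathbb F_2$. Its image consists of the patterns in which the numbers of odd rows and odd columns have the same parity. This has two consequences.

- A vector with coordinates in $\{0,1/\sigma,\dots,1\}$ is a profile exactly when this parity condition holds for each matrix.
- If $z$ is uniform among the assignments with a given profile, then the matrices are independent. Within a matrix, the sets of odd rows and odd columns are independent uniform subsets of the prescribed sizes.

We claim that if $f$ has degree less than $b\sigma-b^2/2$, then its mean over the assignments with profile $h$ is given by a polynomial in $h$ of degree at most $b-1$. By linearity, it suffices to take $f(z)=(-1)^{\sum_{e\in J}z_e}$, where $J$ is a set of fewer than $b\sigma-b^2/2$ entries. The mean is a product over the matrices. Let $J_\mu$ be the part of $J$ in matrix $\mu$.

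Suppose some $J_\mu$ meets a $2\times2$ submatrix in an odd number of entries. Flipping these four entries preserves all line parities and negates $f$, so the mean is zero.

Otherwise, the indicator $x$ of each $J_\mu$ satisfies $x_{rc}=x_{r1}+x_{1c}+x_{11}$ modulo 2. So $J_\mu$ is the symmetric difference of some $p$ rows and $q$ columns. Complementing both sets of lines gives the same $J_\mu$, so we may assume $t_\mu:=p+q\le\sigma$. Then
$$
|J_\mu|=t_\mu\sigma-2pq\ge\varphi(t_\mu),\qquad\text{where }\varphi(t)=t\sigma-t^2/2 .
$$
The contribution of matrix $\mu$ to $f$ is the product of the signs of these $t_\mu$ lines. The probability that $j$ given lines of a side are all odd is a polynomial of degree $j$ in the number of odd lines of that side. So the mean contribution has degree at most $t_\mu$ in $h$.

If $\sum_\mu t_\mu\ge b$, choose integers $0\le t'_\mu\le t_\mu$ with sum $b$. Since $\varphi$ increases on $[0,\sigma]$, we get $|J|\ge\sum_\mu\varphi(t'_\mu)\ge b\sigma-b^2/2$, a contradiction. This proves the claim.

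*Step 2: passing to a limit.* Let $E_i$ and $O_i$ be the faces of the cube $[0,1]^{b(b+1)}$ on which $h_i=\mathbf 0$ and $h_i=\mathbf 1$, respectively. For each of our values of $\sigma$, Step 1 gives three polynomials of degree at most $b-1$. They are positive at profiles in any $E_i$ and negative at profiles in any $O_i$, and they satisfy (ii) at all profiles. They are nonzero, since $\mathbf 0$ is a profile.

Scale each triple by one positive number so that its joint coefficient vector has norm 1. The dimension of this vector does not depend on $\sigma$. Hence a subsequence converges to a triple $(P_1,P_2,P_3)$ of polynomials of degree at most $b-1$, not all zero.

Every point of $E_i$ is within $2/\sigma$, in each coordinate, of a profile in $E_i$. To see this, round the free coordinates to multiples of $1/\sigma$. A matrix with both sides in group $i$ already satisfies the parity condition. Every other matrix has a free coordinate, which can be adjusted by $1/\sigma$. The same argument applies to $O_i$. Since convergence is uniform on the cube, for all $i$ and $k$ we obtain
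$$
P_k\ge0\text{ on }E_i,\qquad P_k\le0\text{ on }O_i, \tag{3}
$$
$$
P_3-P_1,\quad P_3-P_2,\quad P_3-P_1-P_2\ \ge0\quad\text{on }E_i\cup O_i. \tag{4}
$$

*Step 3: the limit is zero.* We use a simple fact. If a polynomial vanishes identically whenever any one of several disjoint blocks of variables is set to zero, then each of its monomials contains a variable from every block.

Let $P$ be a linear combination of $P_1,P_2,P_3$. By (3), $P$ vanishes on the face $E_i\cap O_j$ for all $i\ne j$. It therefore vanishes identically after the substitution $h_i=\mathbf 0$, $h_j=\mathbf 1$.

Fix $i$ and write $P=P(h_i,y)$, where $y$ consists of the other $b-1$ blocks. Both $P(\mathbf 1,y)$ and $P(\mathbf 0,\mathbf 1-y)$ vanish when any block of $y$ is zero. Their degrees are at most $b-1$, so all their monomials have degree exactly $b-1$. Let $H(y)$ be the sum of the terms of $P$ that have degree $b-1$ in $y$. These terms do not involve $h_i$. Comparing the parts of degree $b-1$ gives $P(\mathbf 1,y)=H(y)$ and $P(\mathbf 0,\mathbf 1-y)=H(-y)$. Thus
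$$
P(\mathbf 0,\mathbf 1-y)=(-1)^{b-1}P(\mathbf 1,y). \tag{5}
$$
For $b=1$, this just says that $P$ is constant.

If $b$ is odd, (3) and (5) show that each $P_k$ vanishes on $E_i$. If $b$ is even, (4) and (5) show that the three combinations in (4) vanish on $E_i$. These are linearly independent forms in $P_1,P_2,P_3$, so again each $P_k$ vanishes on $E_i$.

This holds for all $i$, so every monomial of $P_k$ has degree at least $b$. Hence $P_1=P_2=P_3=0$, a contradiction. ∎

### Passing importance along a path

A *relay* is a binary variable that has no parents and prefers 1. All three constructions below use the following observation.

**Lemma 9** *Suppose that at an outcome $o$ there is a directed path of active importance arcs from $X$ to $Y$, whose interior variables are relays with value 1. Suppose also that no variable on the path is a parent or a selector. If $o'$ is obtained from $o$ by improving $X$ and setting $Y$ arbitrarily, then a sequence of improving flips leads from $o$ to $o'$.*

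*Proof.* Improve $X$ while setting the next variable to 0. Restore that variable to 1 while setting its successor to 0, and continue in this way. The last flip gives $Y$ its value in $o'$. No parent or selector changes, so every flip is valid. ∎

### Proof of Theorem 6

*The net.* Take a large odd $\sigma$, and choose $u$ with $\sigma2^\sigma\le3^{u+1}<3\sigma2^\sigma$. The variables are the matrix entries of Section 4.1, two variables $X$ and $Y$ with $u$ private parents each, and relays. The members of $\mathbf F_X$ and $\mathbf F_Y$ have domain $\{0,1,2\}$.

Let $g_X\in\{0,1,2\}$ be the sum of the variables of $\mathbf F_X$ modulo 3. The table of $X$ prefers values that make $g_X$ larger. Define $g_Y$ and the table of $Y$ in the same way. All other variables have no parents and prefer larger values.

An *$i$-chain* is a path of $(b+1)\sigma$ ci-arcs, one for each line of group $i$, whose interior variables are new relays. The selector set of an arc is its line. The arc points forward along the chain if the line is even, and backward if the line is odd. For each $i$, put one $i$-chain from $X$ to $Y$.

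Entries and parents have no incoming arcs. An active cycle would therefore traverse one whole chain forward and another backward, contrary to (2). So the net is conditionally acyclic, and for $b=1$ it is acyclic.

The only component with more than one variable is the union of the chains. A bond separating $X$ from $Y$ cuts each chain exactly once. Any other bond cuts off an interior segment of one chain, has size 2, and exists only if $b\ge2$. Hence $b(N)=b$. For fixed $b$, we have $|N|=\Theta(\sigma2^\sigma)$.

*A large factor.* Let $v$ be a GA value function consistent with $N$. Define $\bar v_{pq}(z)$ by setting the relays to 1 and the entries to $z$, and averaging $v$ over the assignments to $\mathbf F_X\cup\mathbf F_Y$ with $g_X=p$ and $g_Y=q$. Equivalently, the parents are uniform, and they determine the values of $X$ and $Y$. Put
$$
f_1=\bar v_{10}-\bar v_{01},\qquad f_2=\bar v_{20}-\bar v_{11},\qquad f_3=\bar v_{20}-\bar v_{01}.
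$$

If some group is even, there is an active path from $X$ to $Y$. Applying Lemma 9 for each assignment to the parents shows that all $f_k$ are positive. If some group is odd, there is an active path from $Y$ to $X$, and all $f_k$ are negative. Moreover,
$$
f_3-f_1=\bar v_{20}-\bar v_{10},\qquad f_3-f_2=\bar v_{11}-\bar v_{01},\qquad f_3-f_1-f_2=\bar v_{11}-\bar v_{10}.
$$
These are positive by the preference tables. By Lemma 5, the multilinear polynomial representing some $f_k$ has degree at least $b\sigma-b^2/2$.

Given $g_X=p$, any proper subset of $\mathbf F_X$ is uniformly distributed, whatever $p$ is. The same holds, independently, for $\mathbf F_Y$. So a factor that contains neither $\mathbf F_X$ nor $\mathbf F_Y$ contributes equally to all $\bar v_{pq}$, and cancels from every $f_k$.

It follows that some factor contains $\mathbf F_X$ or $\mathbf F_Y$ together with at least $b\sigma-b^2/2$ entries. Its table has at least
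$$
3^{u+1}\,2^{b\sigma-b^2/2}\ \ge\ 2^{-b^2/2}\,\frac{(\sigma2^\sigma)^{b+1}}{\sigma^b} \tag{6}
$$
rows. Since $|N|=\Theta(\sigma2^\sigma)$, the theorem follows. ∎

### Proof of Theorem 7

A bound on the bonds in $\mathcal G$ also bounds the bond number of every $\mathcal G$-net. So (b) implies (a) by Theorem 3.

Suppose that (b) fails, and fix any $b\ge1$. Choose a connected $G\in\mathcal G$ with a bond of $m\ge6b$ edges. Let $T_1$ and $T_2$ be spanning trees of its two sides.

*Splitting the trees.* Place a mark at the end in $T_1$ of each bond edge. Let $X$ be a weighted centroid of $T_1$, so that each branch of $T_1-X$ has at most $m/2$ marks. Treat each branch, and each mark at $X$ itself, as a separate piece. The pieces can be divided into two collections with at least $m/3$ marks each. Indeed, if one piece has at least $m/3$ marks, take it alone. Otherwise, add pieces until the total first reaches $m/3$.

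This divides the bond edges into two classes of size at least $m/3$, attached to two subtrees that share only $X$. Do the same in $T_2$, calling the shared vertex $Y$.

Count the bond edges in a $2\times2$ table according to their two classes. One of its diagonals has both counts at least $m/6$. Otherwise each diagonal would have a count below $m/6$, and these two counts would form a row or column with sum below $m/3$. We can therefore name the subtrees $T_1^\pm$ and $T_2^\pm$, and choose $2b$ distinct bond edges, so that $e_1,\dots,e_b$ join $T_1^+$ to $T_2^+$ and $e'_1,\dots,e'_b$ join $T_1^-$ to $T_2^-$. Keep only these edges and the two trees.

*The net.* Turn the tree edges into i-arcs. Direct $T_1^+$ away from $X$, $T_2^+$ toward $Y$, $T_2^-$ away from $Y$, and $T_1^-$ toward $X$.

Replace each of $e_i$ and $e'_i$ by an $i$-chain in series with one i-arc. The forward direction of both chains is from $T_1$ to $T_2$. The i-arc points toward $T_2$ on $e_i$, and toward $T_1$ on $e'_i$. Add the entries, and the parents and tables of $X$ and $Y$, as in the proof of Theorem 6. All other vertices are relays.

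An active cycle would have to cross from $T_1$ to $T_2$ along some $e_i$, and return along some $e'_j$. Group $i$ would then be even and group $j$ odd, contrary to (2). Each component is a single vertex or a subgraph of a subdivision of $G$. So we have a $\mathcal G$-net.

An even group gives an active path from $X$ to $Y$, and an odd group gives one from $Y$ to $X$. These are the only properties of the importance arcs used in deriving (6), so (6) applies here too. With $G$ and $b$ fixed, we again have $|N|=\Theta(\sigma2^\sigma)$. Thus some $\mathcal G$-nets need size $|N|^{b+1-o(1)}$. Since $b$ was arbitrary, (a) fails. ∎

### Proof of Theorem 8

All variables are binary, have no parents, and prefer 1. Take selectors $Z_1,\dots,Z_m$ and variables $A_t^p$ for $0\le t\le m$ and $p\in\{0,1\}$. For each $1\le t\le m$ and $p,q\in\{0,1\}$, add a new variable $W$, an i-arc $A_{t-1}^p\to W$, and a ci-arc $\{W,A_t^q\}$ with selector $Z_t$. This ci-arc points to $A_t^q$ if $q=p\oplus z_t$. Otherwise it points to $W$, which then has no active outgoing arc. Thus the only variable $A_m^q$ reachable from $A_0^0$ by active arcs is the one with $q=z_1\oplus\dots\oplus z_m$.

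Make a second copy, with variables $B_t^p$ and the same selectors. Add the i-arcs $A_m^0\to B_0^0$ and $B_m^1\to A_0^0$. There are $m+2(6m+2)=13m+4$ variables. Each TCP-family consists of one variable and at most one selector.

Without the arc $B_m^1\to A_0^0$, the ci-arcs form disjoint paths, each within one layer of one copy. Every i-arc leads to a later layer or to the second copy, and the selectors have no incoming arcs. That net is acyclic. An active cycle in the full net must therefore use $B_m^1\to A_0^0$. It must pass from $A_0^0$ to $A_m^0$ and from $B_0^0$ to $B_m^1$, which requires $z$ to have both even and odd parity. So the full net is conditionally acyclic.

Put $X=A_0^0$ and $Y=B_0^0$. Even parity gives an active path from $X$ to $Y$, and odd parity gives one from $Y$ to $X$. Let $v$ be a consistent GA value function. Set all variables other than $X$, $Y$ and the selectors to 1, and define
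$$
f(z)=v(X=1,Y=0,z)-v(X=0,Y=1,z).
$$
By Lemma 9, $(-1)^{z_1+\dots+z_m}f(z)>0$ for every $z$, so the sum of these quantities over all $z$ is positive. As in the parity argument of [10], a factor that omits some $Z_t$ contributes zero to this sum. Hence some factor contains all $m$ selectors, and its table has at least $2^m$ rows. ∎
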